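# The Global Particle Filter Optimizer with a Fixed Number of Particles: Optimal Rate and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-PFSO algorithm of Gerber and Douc maximizes an expected log-likelihood online with a fixed number $N$ of particles. Their theory concerns the exact filter, that is $N=\infty$, and gives no rate. They conjectured that, for fixed $N$ and learning rate $t^{-1/2}$, the averaged estimator converges at the optimal $t^{-1/2}$ rate with positive probability. We prove this, without logarithmic loss, for smooth and possibly misspecified models, adaptive multinomial resampling and every $N\ge2$. For learning rates $t^{-\alpha}$ with $1/2<\alpha<3/4$ we prove a central limit theorem. The probability of reaching the global maximizer is arbitrarily close to one when $N$ is large and the learning rate is sufficiently delayed. Gerber and Douc also conjectured that heavy-tailed moves make the $t^{-1/2}$ rate hold unconditionally. We give a model in which this fails for every $N\geq 2$.

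## 1 Introduction

### 1.1 Set-up and problem formulation

Consider i.i.d. observations $(Y_t)_{t\ge1}$ and a family of densities $\{f_\theta,\ \theta\in\Theta\subseteq\mathbb R^d\}$, which need not contain the law of $Y_1$. The task is to estimate a maximizer $\theta_\star$ of $\theta\mapsto\mathbb E\log f_\theta(Y_1)$ at a bounded cost per observation.

Gerber and Douc (2022) proposed for this task Global Particle Filter Stochastic Optimization (G-PFSO). It moves $N$ particles by random steps of size $h_t\to0$, weights them by the likelihood, and returns the time average $\bar\theta_t^N$ of their weighted means. Most steps are Gaussian, and the others follow a Student distribution with $\nu$ degrees of freedom. They proved that the exact filter approximated by the particles is consistent. In Section 5 of their paper they made two conjectures for fixed $N$ and $h_t=t^{-1/2}$.

* **(C1)** For large $N$, $\bar\theta_t^N$ converges to $\theta_\star$ at rate $t^{-1/2}$ with probability at least $p_N>0$, and $p_N\to1$ as $N\to\infty$.
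* **(C2)** If moreover $\nu\le2$, then $\bar\theta_t^N-\theta_\star=O_{\mathbb P}(t^{-1/2})$ for large $N$.

The algorithm is online only when $N$ is fixed. In that regime the usual particle error bounds, of order $N^{-1/2}$, do not even give consistency.

### 1.2 Contribution of the paper

Theorem 1 shows that, for any fixed $N\ge2$, the particles converge to $\theta_\star$ with positive probability. On this event, for $h_t=t^{-\alpha}$,
$$\bar\theta_t^N-\theta_\star=O_{\mathbb P}(t^{-1/2}+t^{-\alpha}).$$
For $\alpha=1/2$ this is the rate in (C1). For $\alpha=0.3$ it is the slower rate that Gerber and Douc saw in simulation. For $\alpha>1/2$ the theorem also gives a centred Gaussian limit.

Theorem 2 shows that the probability of convergence to the global maximizer can be made arbitrarily close to one. Theorem 3 disproves (C2).

### 1.3 Scope of the theoretical analysis

One part of (C1) remains open. We prove $p_N\to1$ only for $h_t=(s+t)^{-\alpha}$, with a delay $s$ that is large in terms of $N$. Our positive results also require $d\ge2$, multinomial resampling, a log-likelihood that is smooth near $\theta_\star$, and $\nu>16$ when $\alpha=1/2$. The last condition includes the value $\nu=50$ used by Gerber and Douc, but the SSP resampling scheme of their experiments is not covered.

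### 1.4 Additional notation and outline of the paper

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm and $B_\delta$ for the closed ball of radius $\delta$ around $\theta_\star$. The notation $O(\epsilon^\infty)$ means $O(\epsilon^p)$ for every $p$. For $l\in\mathbb R^N$ we let $W_n(l)=e^{l^n}/\sum_ke^{l^k}$.

Section 2 describes the algorithm, Section 3 states the results and Section 4 lists open questions. The proofs are in Appendix A.

## 2 Global particle filter stochastic optimization

### 2.1 The G-PFSO algorithm

Fix a threshold $c_{\rm ESS}$, a positive definite matrix $\Sigma$, an initial law $\tilde\pi_0$ and increasing integers $(t_p)$ with $t_{p+1}-t_p\to\infty$. Let the $\omega_t^n$ be independent, with law $t_{d,\nu}(0,\Sigma)$ if $t\in(t_p)$ (a *Student time*) and $\mathcal N_d(0,\Sigma)$ otherwise (a *Gaussian time*).

**Algorithm 1.** Draw $\theta_1^n\sim\tilde\pi_0$ and set $l^n=\log f_{\theta_1^n}(Y_1)$, for $n=1,\dots,N$. For $t\ge1$:

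1. Compute $\tilde\theta_t^N=\sum_nW_n(l)\theta_t^n$ and $\bar\theta_t^N=t^{-1}\sum_{s\le t}\tilde\theta_s^N$.
2. If $1/\sum_nW_n(l)^2\le Nc_{\rm ESS}$, replace the particles by $N$ independent draws from $\sum_nW_n(l)\delta_{\theta_t^n}$ and set $l=0$.
3. Set $\theta_{t+1}^n=\theta_t^n+h_t\omega_t^n$ and add $\log f_{\theta_{t+1}^n}(Y_{t+1})$ to $l^n$, with $\log f_\theta=-\infty$ for $\theta\notin\Theta$.

We assume that, with positive probability, the initial weights do not all vanish.

### 2.2 Discussion

The following informal picture guides the proof. Near $\theta_\star$ the particles live at spatial scale $h_t^{1/2}$ and are resampled about once every $1/h_t$ steps. Their Monte Carlo error is as large as their spread, so they never approximate the exact filter well. Averaging over the $th_t$ resampling cycles nevertheless reduces the fluctuations to $t^{-1/2}$.

The difficulty is the bias, which could a priori be of order $h_t^{1/2}$. It vanishes by symmetry when the log-likelihood is quadratic and the score is Gaussian. To reach $t^{-1/2}$ at $\alpha=1/2$, we must show that a cycle of the actual algorithm differs from a cycle of this Gaussian model by a relative error $O(h_t^{1/2})$, with no logarithm. The end of a cycle is the exit time of a degenerate process, whose noise is tangent to the boundary at some points. Proposition 1 provides this estimate.

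### 2.3 Related approaches

The closest work is that of Chen et al. (2024), who extend the consistency theorem of Gerber and Douc to state-space models. Their particle error bound is $C_t/\sqrt N+o_{\mathbb P}(1)$, with the growth of $C_t$ left open. The analyses of iterated filtering by Ionides et al. (2015) and of adaptive resampling by Del Moral et al. (2012) let $N\to\infty$. Andrieu et al. (2024) study a related optimizer with exact integrals.

For fixed $N$, Chopin et al. (2022) obtain continuous-time limits of particle filters, but exclude adaptive resampling. Gerber (2025) shows, in a filtering example, that a fixed number of particles makes large errors infinitely often. Theorem 3 is in the same spirit.

The acceleration by averaging is that of Polyak and Juditsky (1992), and we use the Poisson equation method of stochastic approximation (Benveniste et al., 1990). Proposition 1 uses Lindeberg's replacement argument. Errors of the same order were obtained by Nagaev (1970) for boundary crossing by random walks, and by Gobet and Menozzi (2004) for killed hypoelliptic diffusions with a non-characteristic boundary. That boundary condition fails here.

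## 3 Theoretical analysis of the estimator $\bar\theta_t^N$

### 3.1 Assumptions

**Assumption 1.** On a ball around $\theta_\star$ contained in $\Theta$, the map $\theta\mapsto\log f_\theta(Y_1)$ is a.s. $C^3$, and its derivatives of orders one to three are bounded by a random variable with finite moments of all orders. Moreover $\mathbb E\nabla\log f_{\theta_\star}(Y_1)=0$, and the matrices
$$H=-\mathbb E\nabla^2\log f_{\theta_\star}(Y_1),\qquad\Gamma=\operatorname{Var}\nabla\log f_{\theta_\star}(Y_1)$$
are positive definite.

**Assumption 2.** We have $d\ge2$, $h_t=t^{-\alpha}$ with $0<\alpha<3/4$, $\nu>\max(16,4/\alpha)$, and $Nc_{\rm ESS}\in(1,N)\setminus\{2,3,\dots,10\}$.

The last assumption is used only in Theorem 2.

**Assumption 3.** The set $\Theta$ is compact, and $\theta\mapsto\log f_\theta(Y_1)$ is Lipschitz on $\Theta$ with a square-integrable constant. The point $\theta_\star$ is the unique global maximizer and belongs to the support of $\tilde\pi_0$.

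### 3.2 Main result

Let $\mathcal A$ be the event that the weights never all vanish and that $\max_n|\theta_t^n-\theta_\star|\to0$.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb P(\mathcal A)>0$. Conditionally on $\mathcal A$, as $t\to\infty$ with $N$ fixed:*

1. *$\max_n|\theta_t^n-\theta_\star|=O_{\mathbb P}(t^{-\alpha/2})$;*
2. *$\bar\theta_t^N-\theta_\star=O_{\mathbb P}(t^{-1/2}+t^{-\alpha})$;*
3. *if $\alpha>1/2$, then $\sqrt t\,(\bar\theta_t^N-\theta_\star)\Rightarrow\mathcal N_d(0,V_N)$.*

*The matrix $V_N$, defined in (13), depends only on $(N,c_{\rm ESS},\Sigma,H,\Gamma)$ and satisfies $V_N\succeq H^{-1}\Gamma H^{-1}$.*

**Remark 1.** Assumption 1 is local, so the theorem applies at every local maximizer that satisfies it. If there are two, then $\mathbb P(\mathcal A)<1$ and the conditioning cannot be removed.

### 3.3 Application to global optimization

Let $p_{N,s}$ be the probability of $\mathcal A$ when the clock is started at time $s$, that is, when $h_t$ and $t_p$ are replaced by $(s+t)^{-\alpha}$ and $t_p-s$. Theorem 1 and its proof are unaffected by this shift.

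**Theorem 2.** *Under Assumptions 1–3, with $c_{\rm ESS}\in(0,1)$ fixed, $\lim_{N\to\infty}\liminf_{s\to\infty}p_{N,s}=1$.*

For (C2), let $d\ge2$ and let $\Theta$ be the union of the closed unit balls $\Theta_0$ and $\Theta_1$ centred at $0$ and $4e_1$. Let $f_\theta$ be the $\mathcal N_d(\theta,I)$ density, $Y_1\sim\mathcal N_d(0,I)$ and $\tilde\pi_0$ uniform. This model is well specified, with $\theta_\star=0$. To rule out a trivial failure, we redraw the moves whenever all the weights vanish.

**Theorem 3.** *In this model let $h_t=t^{-1/2}$, and take any $N\ge2$, $c_{\rm ESS}\in(1/N,1]$, $\nu>0$ and $(t_p)$. Then $\liminf_t\mathbb P(\tilde\theta_t^N\in\Theta_1)>0$. If $\nu\ge1$, then $\sqrt t\,(\bar\theta_t^N-\theta_\star)$ is not bounded in probability. In particular (C2) fails for every $\nu\in[1,2]$.*

## 4 Future work and practical recommendations

Heavy tails let the particles leave the global mode as well as the local ones, so lowering $\nu$ to $2$ gives no guarantee. The results instead support a large $\nu$ and $\alpha=1/2$, or a slightly larger $\alpha$ when a centred Gaussian limit is wanted.

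The main open question is whether the delay can be removed from Theorem 2. This needs stability estimates that are uniform in $N$, and ours are not. It would also be useful to treat SSP resampling and $d=1$, and to decide whether $V_N\to H^{-1}\Gamma H^{-1}$.

## A Appendix: Proofs

### A.1 Roadmap

Section A.2 localizes and rescales the algorithm. Section A.3 proves that the rescaled system is stable. Section A.4 proves the estimate for one cycle. Sections A.5–A.7 prove the three theorems.

### A.2 Additional notation and conventions

We take $\theta_\star=0$. Constants $c,C>0$ may depend on the model, on the parameters of the algorithm (including $N$) and on moment exponents. They never depend on the time or the state. All statements concern sufficiently large times.

**Local systems.** A *local system* is Algorithm 1 on $\mathbb R^d$ with two changes. Student draws of norm above $h_t^{-1/4}$ are replaced by $0$, and $\log f_\theta(Y_t)$ is replaced by $g_t(\theta)=\zeta_t(\theta)-\phi(\theta)$, where:

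* $\phi(0)=0$, $\nabla\phi(0)=0$, $\nabla^2\phi(0)=H$, $H/2\preceq\nabla^2\phi\preceq2H$, and $\nabla^3\phi$ is bounded;
* the $\zeta_t$ are i.i.d. centred functions with $\zeta_t(0)=0$, their derivatives of orders one to three are bounded by variables with all moments, and $\xi_t=\nabla\zeta_t(0)$ has covariance $\Gamma$.

Multiply the centred part of $\log(f_\theta/f_0)(Y_t)$, and the non-quadratic part of its mean, by a smooth cut-off. For small $\delta_0\in(0,1)$ this gives a local system with $g_t(\theta)=\log(f_\theta/f_0)(Y_t)$ on $B_{\delta_0}$. Since $\alpha\nu>4$, a.s. only finitely many Student draws are truncated.

The *Gaussian system* is the local system with $g_t(\theta)=\xi_t\cdot\theta-\theta^\top H\theta/2$ and $\xi_t\sim\mathcal N_d(0,\Gamma)$. Its expectation is denoted by $\mathbb E^G$.

**Scaling.** At a reference time $t$ let $\epsilon=h_t^{1/2}$. A stretch of $m$ steps has *duration* $m\epsilon^2$. A state is $z=(x,l)$, where $x$ is the $N\times d$ matrix with rows $x^n=\theta^n/\epsilon$. Put
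$$K=1+\max_n|x^n|,\qquad\tilde x=\sum_nW_n(l)x^n,$$
$$\rho=\frac1{Nc_{\rm ESS}}-\sum_nW_n(l)^2,\qquad\sigma=\sum_n\frac{\partial\rho}{\partial l^n}\,x^n,\qquad\mathsf d=|\sigma|+|\rho|^{1/2}.$$
Resampling occurs when $\rho\le0$. All derivatives of $\rho$ are bounded, and $\rho(0)>0$. We write $a\lesssim b$ for $a\le CK^Cb$, with $K$ evaluated at the initial state.

A *cycle* runs from one resampling to the next. A *collapse* is a resampling in which all particles receive the same parent. The *free chain* $Z_k=(X_k,L_k)$ is the system with resampling switched off, and $\tau$ is the first time it has $\rho\le0$. We write $\rho_k,\sigma_k,K_k$ for the values at $Z_k$.

Given the new positions $x$, the increment $\eta$ of $l$ satisfies
$$\eta=\epsilon x\xi+\eta',\qquad\|\eta'\|_p\le C\epsilon^2K^2,\qquad\mathbb E\eta'^n=-\tfrac12\epsilon^2x^{n\top}Hx^n+O(\epsilon^3K^3).\tag1$$
For the free chain started from $z$ at time $j$, write $L_k=l+xS_k+A_k$ with $S_k=\epsilon\sum_{j<i\le k}\xi_i$. Over a duration $r^2\le2$, Burkholder's inequality gives
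$$\|\max|X_k-x|\|_{16}+\|\max|S_k|\|_{32}\le Cr,\qquad\|\max|A_k|\|_{16}\le CK^2r^2.\tag2$$
By Taylor's formula it follows that
$$\|\max|\sigma_k-\sigma|\|_{16}\le CK^2r,\qquad\|\max|\rho_k-\rho-\sigma\cdot S_k|\|_{16}\le CK^2r^2.\tag3$$
Rescaled Student steps are $O(\epsilon^{1/2})$. Hence (2) and (3) hold in every $L^p$ when $r\ge\epsilon^{1/2}$.

### A.3 Preliminary results

**Lemma 1.** *Run the free chain for a duration $T=m\epsilon^2\in[\epsilon^{1/10},\epsilon^{-1/10}]$. There is an event $E$ with $\mathbb P(E^c)=O(\epsilon^\infty)$ on which the final state has density at most $CT^{-N(2+d/2)}$. For $n\ne n'$, the final log-weights satisfy $\mathbb P(E,\ |L^n-L^{n'}|\le a)\le CaT^{-2}$.*

*Proof.* Number the steps from $0$ to $m$. Take a bounded sequence $b_k$ with $b_0=b_m=0$ and $\sum b_k^2\ge cm$, whose increments are $O(1/m)$ and vanish at Student times. Gaussian regression gives
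$$X_k^n=\bar X_k^n+\sqrt T\,b_ka^n,$$
where the $a^n$ are independent centred Gaussian vectors in a fixed plane, with covariances of order one, and are independent of $\bar X$. The endpoint $X_m=\bar X_m$ has density at most $CT^{-Nd/2}$.

Given $\bar X$ and the data, $L_m^n$ is a function of $a^n$ alone. Its Hessian is the restriction to the plane of $T^2m^{-1}\sum_kb_k^2\nabla^2g_k(\epsilon X_k^n)$. The part due to $\phi$ is at most $-cT^2I$. The part due to $\zeta$ is $O(T^2m^{-1/2})$ in every $L^p$ at $a^n=0$, and it varies by $O(T^2\epsilon^{2/5})$ in every $L^p$ over the disc $|a^n|\le\epsilon^{-1/2}$.

Let $E$ be the event that every $a^n$ lies in this disc and that every Hessian is at most $-cT^2I/2$ throughout the disc. In polar coordinates around the maximizer on the disc, the radial derivative at radius $s$ is at most $-cT^2s/2$. The preimage of an interval of length $a$ therefore has area at most $CaT^{-2}$. Both claims follow by conditional independence. ∎

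**Lemma 2.** *From any state, let $\mathsf T$ be the duration until the next collapse. Let $\Delta$ be the largest rescaled distance, during this period, between a particle and its initial ancestor. Then $\mathsf T$, $\Delta$ and the number of cycles in the period have uniformly bounded moments of all orders.*

*Proof.* If $\rho>0$, the largest weight is below $(Nc_{\rm ESS})^{-1/2}<1$. Hence
$$\rho>0\quad\Longrightarrow\quad\text{the two largest log-weights differ by at most }C.\tag4$$
By Lemma 1, from any state at time $s$ a resampling occurs within $C/h_s$ steps with probability at least $1/2$. Each resampling is a collapse with probability $\sum_nW_n^N\ge N^{1-N}$. Thus the number of cycles and the sum $\mathsf c$ of the $h_s$ over the period have exponential tails, and $\mathsf T\le C(\mathsf c+\mathsf c^{1/(1-\alpha)})$. Within a cycle the particles are random walks, which gives the bound on $\Delta$. ∎

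At a collapse at time $t$ and position $\theta$, put $v=1+\phi(\theta)/h_t$. Call the collapse an *escape* if $|\theta|>1$.

**Lemma 3.** *From a collapse with $|\theta|\le1$, the value $v'$ at the next collapse satisfies $\|v'-v\|_p\le Cv^{1/3}$. If $v$ is large, then $\mathbb E(v'-v)\le-cv^{1/3}$.*

*Proof.* For bounded $v$ use Lemma 2. Otherwise let $y=\theta/\epsilon$, $q(\cdot)=\phi(\epsilon\,\cdot)/\epsilon^2$ and $b=|y|^{-1/3}\ge\epsilon^{1/3}$. Then $|\nabla q(y)|\asymp b^{-3}$ and $v\asymp b^{-6}$.

Start the free chain with all particles within distance one of $y$, and run it for a duration $Ab^2$. The increment of $L^n-L^{n'}$ is
$$-\epsilon^2\sum_k\nabla q(y)\cdot(X_k^n-X_k^{n'})+O_A(b)\quad\text{in }L^2.$$
The sum contains an independent Gaussian term of variance at least $cA^3$. For $A$ large and then $b$ small, (4) shows that a resampling occurs with probability at least $1/2$. As in Lemma 2, the duration and the displacement are then $O(b^2)$ and $O(b)$ in every $L^p$, up to the next collapse or the first exit from the unit ball around $y$. Such an exit has probability $O(b^\infty)$. With Lemma 2 this gives
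$$\|\mathsf T\|_p\le Cb^2,\qquad\|\Delta\|_p\le Cb.$$
Hence $q$ changes by $O(b^{-2})$ in $L^p$ between the two collapses.

Let $\pi$ be the weighted empirical measure. Resampling preserves $\mathbb E\pi(q)$, and a move increases it by at most $C\epsilon^2$. Reweighting by $e^g$ changes $\pi(q)$ by $\operatorname{Cov}_\pi(q,g)+O(\operatorname{osc}(q)\operatorname{osc}(g)^2)$, with oscillations taken over the particles. The covariance has conditional mean $-\epsilon^2\operatorname{Var}_\pi(q)$, as in Fisher's fundamental theorem of natural selection. Summing up to the next collapse, the expected change of $q$ is at most
$$-\epsilon^2\,\mathbb E\sum_k\operatorname{Var}_{\pi_k}(q)+C\,\mathbb E\big[\mathsf T\{1+(|y|+\Delta)\Delta^3(1+\Delta)^2\}\big].$$
The second term is $O(b^2)$.

For the first term, take a small constant $a$. During the initial duration $ab^2$, the differences of log-weights are $O(a^{3/2}+b^2)$ in $L^2$. So with probability $3/4$ there is no resampling and all weights exceed $1/(2N)$. At each time in the second half of this period, $|q(X_k^1)-q(X_k^2)|\ge cb^{-2}$ with probability $3/4$. The first term is thus at most $-cb^2b^{-4}=-cb^{-2}$.

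Finally, the decrease of $h$ multiplies $v'-1$ by at most $1+\mathsf T/(th_t)$. This adds $O(v^{2/3}/(th_t))$ in $L^p$, which is $o(v^{1/3})$ because $v\le C/h_t$ and $\alpha<3/4$. ∎

**Lemma 4.** *Start a local system at time $t$ and fix $p$. In this lemma $K_s$ is computed with the scale $h_s^{1/2}$.*

*(a) There is $\delta_1>0$, depending only on $H$ and $\delta_0$, such that particles started in $B_{\delta_1}$ stay in $B_{\delta_0}$ and converge to $0$, with probability tending to one uniformly as $t\to\infty$.*

*(b) $\mathbb E[K_s^p;\text{ no escape before }s]\lesssim1$ for all $s\ge t$. For $s\le4t$ the restriction can be dropped.*

*(c) For a constant $K_0$ and $s\le2t$, the probability that $[t,s]$ contains no collapse with $K\le K_0$ is $\lesssim(1+h_t(s-t))^{-p}$.*

*(d) For $t\le s\le s'\le2t$, the sum of $K^p$ over the initial states of the cycles starting in $[s,s']$ has mean $\lesssim1+h_t(s'-s)$.*

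*Proof.* Let $T_k$ be the collapse times, and put $w_k=v_k+\sum_{T_0\le s<T_k}h_s$. Take $p'$ much larger than $p$. By Lemmas 2 and 3, when $v_k$ is large and the collapse is not an escape,
$$\mathbb E(w_{k+1}^{p'}\mid\mathcal F_{T_k})\le w_k^{p'}-cw_k^{p'-1}v_k^{1/3}+Cw_k^{p'-2}v_k^{2/3}.$$
The right side is at most $w_k^{p'}$ when $v_k$ exceeds a constant $v_*$.

An *excursion* starts at a collapse and ends at the first later collapse that is an escape or has $v\le v_*$. Restart $w$ at each excursion. By the supermartingale inequality,
$$\mathbb P(\max w_k\ge a)\le C(v_0/a)^{p'},\tag5$$
with $C=1$ if $v_0>v_*$. This controls both the height and the length of an excursion. An excursion contains on average at most $Cv_0$ collapses, by Lemma 3. So the largest $\mathsf T$ and $\Delta$ within it have $p'$-th moments at most $Cv_0$. Together with Lemma 2, (5) gives (c).

For (a), choose $\delta_1$ so that $3\sup_{B_{2\delta_1}}\phi\le\inf_{|\theta|\ge\delta_0/2}\phi$. The particles leave $B_{\delta_0}$ before the end of the first excursion with probability at most $2^{-p'}+o(1)$, and $p'$ is arbitrary. A later excursion, started at time $s$, leaves $B_{h_s^{1/4}}$ with probability $O(s^{-2})$. Sum over $s$ and use the Borel–Cantelli lemma.

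By (2), with probability at least $1/2$ a cycle started at $K$ lasts $\max\{1,c(K\epsilon)^{-2}\}$ steps, during which $K$ does not halve. So a period over which $\sum h_s=1$ contains a bounded expected number of excursion starts. Summing over these periods and using (5) gives the first part of (b). An escape before $4t$ has probability $\lesssim\epsilon^{p''}$ for any $p''$, and the total length of all moves up to $4t$ has moments polynomial in $t$. This gives the second part. Finally, the bound on the length of a cycle shows that the mean in (d) is at most $Ch_t\sum_{s\le k\le s'+1/h_t}\mathbb EK_k^{p+2}$. ∎

From now on we fix a block $[t_0,t_1]$ with $t_0=\lceil t_1/2\rceil$, and use the single scale $\epsilon=h_{t_0}^{1/2}$. We set $\tilde x_s=0$ for $s>t_1$.

**Lemma 5.** *The Gaussian system started at time $j\ge t_0$ satisfies $|\mathbb E^G\tilde x_s|\lesssim(1+\epsilon^2(s-j))^{-2}$.*

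*Proof.* Consider collapses at $\theta$ and $\theta'$, both with $K\le K_0$. Let $a_k$ go from $\theta-\theta'$ to $0$ in $\lceil\epsilon^{-2}\rceil$ steps, by equal increments at the Gaussian times. Replace every $\theta_k^n$ by $\theta_k^n-a_k$, and $\xi_k$ by $\xi_k-Ha_k$. This adds the same number to all log-weights, so it turns a run from $\theta$ into a run from $\theta'$ with the same final positions and weights. The Gaussian shifts have Kullback–Leibler cost at most $C$. Since $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6), the two final laws have overlap at least $c$.

The Gaussian system is invariant under $(x,l)\mapsto(-x,l)$. For $\theta'=-\theta$ the overlap is therefore a symmetric measure.

Now repeat the following attempt: wait for a collapse with $K\le K_0$, then run for a unit duration. With probability at least $c$ the resulting state is drawn from a symmetric law, and $\tilde x$ has conditional mean zero from then on. After a failed attempt $K$ has bounded moments. By Lemma 4(c), the probability of no success by time $s\le t_1$ is $\lesssim(1+\epsilon^2(s-j))^{-4}$. Conclude by the Cauchy–Schwarz inequality and Lemma 4(b). ∎

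### A.4 The error over one cycle

For the Gaussian system, with resampling, define
$$U(j,z)=\epsilon^2\sum_{s>j}\mathbb E^G_{j,z}\tilde x_s.$$
Lemma 5 gives $|U|\lesssim1$.

**Proposition 1.** *For any local system and any cycle started from $z=(x,0)$ at time $j\in[t_0,t_1]$,*
$$\Big|\mathbb E\Big[\epsilon^2\sum_{j<s\le\tau}\tilde x_s+U(\tau,Z_\tau)\Big]-U(j,z)\Big|\lesssim\epsilon.$$

#### A.4.1 Behaviour near the resampling boundary

Lemmas 6 and 7 hold for every local system. Let $\kappa=1/30$ and $K^*=\max_{k\le\tau}K_k$.

**Lemma 6.** *For $\epsilon\le\delta\le1$, let $\mathsf N_\delta$ be the number of times $k\le\tau$ with $\mathsf d(Z_k)\le\delta$. From any state $z$ and for every $p$,*
$$\mathbb E[(K^*)^p\mathsf N_\delta]\lesssim\mathsf d(z)^{-C}\epsilon^{-2}\delta^{3+2\kappa},\qquad\mathbb E[(K^*)^p;\mathsf N_\delta\ge1]\lesssim\mathsf d(z)^{-C}\delta^{1+2\kappa}.$$

*Proof.* We may take $\delta$ small. We first show that, within any cube of side $R\ge1$, the set $\{\mathsf d\le\delta\}$ has volume at most $CR^C\delta^{40/13}$. Put $\beta=\delta^{4/13}$ and $\psi=\sum_nW_n^2$, so that $\partial_n\rho=-2W_n(W_n-\psi)$.

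Where $|\nabla\rho|\le\beta$, each weight is within $C\beta$ of $0$ or of $\psi$. If $m$ weights are near $\psi$, then $m\psi=1+O(\beta)$. Since $|\rho|\le\delta^2$, this forces $m=Nc_{\rm ESS}$, so $m\ge11$ by Assumption 2. Eleven log-weights then agree to within $C\beta$, and the volume is at most $CR^C\beta^{10}$.

Elsewhere some $|\partial_n\rho|$ exceeds $\beta/N$. As a function of $e^{l^n}$, $\rho$ is a ratio of quadratics, so it takes each value at most twice. Thus $|\rho|\le\delta^2$ confines $l^n$ to a set of length $C\delta^2/\beta$. The condition $|\sigma|\le\delta$ confines $x^n$ to a ball of radius $N\delta/\beta$. Since $d\ge2$, the volume is at most $CR^C\delta^4/\beta^3$. This proves the volume bound.

Now let $R=\delta^{-\kappa_1}$ with $\kappa_1>0$ small. If $K>R$ or $\mathsf d(z)<1/R$, the lemma follows from Lemma 2 by enlarging $C$. Otherwise, by (2), (3) and Lemma 2, the following hold outside an event of probability $O(\delta^\infty)$:

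* $\tau$ occurs within duration $R$;
* $K_k\le3R$ and $|L_k-l|\le R^4$ up to duration $R+1$;
* $\mathsf d(Z_k)\ge1/(2R)$ up to duration $R^{-10}$.

By Lemma 1 and the volume bound, the free chain spends on average at most $CR^C\epsilon^{-2}\delta^{40/13}$ steps in $\{\mathsf d\le4\delta\}$ up to duration $R+1$. By (3), from a point with $\mathsf d\le\delta$ and $K\le3R$ it spends at least $cR^{-4}\delta^2\epsilon^{-2}$ steps there with probability $1/2$. It therefore meets $\{\mathsf d\le\delta\}$ within duration $R$ with probability at most $CR^C\delta^{14/13}$. Since $2\kappa<1/13$, both claims follow for small $\kappa_1$. ∎

**Lemma 7.** *Let $\rho>0$ and $\delta=|\sigma|>0$ at the initial state $(j,z)$, and put $\rho^*=c_0\delta^2/K^2$. Let $\varsigma$ be the first time at which $\rho_k\notin(0,\rho^*]$, $|\sigma_k-\sigma|>\delta/2$ or $|X_k-x|>1$. For suitable constants $c_0$ and $C_0$, if $\rho\le\rho^*$ and $C_0\epsilon\delta\le y\le\rho^*$, then*
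$$\mathbb E\#\{k<\varsigma:\rho_k\le y\}\le C\Big(\frac y{\epsilon\delta}\Big)^2,\qquad\epsilon^2\mathbb E(\varsigma-j)\le C(\rho+\epsilon\delta),\qquad\mathbb P(\rho_\varsigma>0)\le\frac{CK^2(\rho+\epsilon\delta)}{\delta^2}.$$

*Proof.* Put $\epsilon'=\epsilon\delta$. By (3), before $\varsigma$ the increment of $\rho_k$ has conditional mean $O(\epsilon^2K^2)$, second moment at least $c\epsilon'^2$ and $L^4$ norm at most $C\epsilon'$.

Let $B$ be bounded, smooth and increasing, with bounded derivatives and $B(s)=-1/(2+s)$ for $s\ge-1$. At $s\ge0$, the remainder in its second-order expansion with increment $b$ is at most $C|b|^3(2+s)^{-3}$. The conditional drift of $B(\rho_k/y)$ is therefore at most
$$\Big(\frac{\epsilon'}y\Big)^2\Big(2+\frac{\rho_k}y\Big)^{-3}\Big(-c+Cc_0+\frac C{C_0}\Big).$$
Choose $c_0$ small and $C_0$ large. Optional stopping gives
$$c(\epsilon'/y)^2\,\mathbb E\sum_{k<\varsigma}(2+\rho_k/y)^{-3}\le B(\rho/y)-\mathbb EB(\rho_\varsigma/y)\le C,\tag6$$
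which proves the first claim.

The expected undershoot below $0$ at step $k+1$ is at most $C\epsilon'(2+\rho_k/\epsilon')^{-3}$. So (6) with $y=C_0\epsilon'$ gives $\mathbb E\rho_\varsigma^-\le C\epsilon'$. Then (6) with $y=\rho^*$ gives
$$(\epsilon'/\rho^*)^2\,\mathbb E(\varsigma-j)+\mathbb P(\rho_\varsigma>\rho^*)\le C(\rho+\epsilon')/\rho^*.$$
This contains the second claim. Before $\varsigma$, the drifts of $|\sigma_k-\sigma|^2/\delta^2$ and $|X_k-x|^2$ are at most $C\epsilon^2K^4/\delta^2\le C(\epsilon'/\rho^*)^2$. Markov's inequality then bounds the probabilities of the other two ways of stopping. ∎

#### A.4.2 Regularity of $U$

In this subsection $\mathbb E^G$ refers to the free Gaussian chain.

**Lemma 8.** *There is $m_0$ with the following property. Let $m\ge m_0$, $r=\epsilon\sqrt m\le1$ and $\Phi(z)=\mathbb E^G_{j,z}\chi(Z_{j+m})$, where $\chi$ is measurable with polynomial growth. Put $|\eta|_r=\inf\{|s|/r+|w|/r^2:\eta=xs+w\}$. Then, for $k\le3$,*
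$$|D_l^k\Phi(z)[\eta_1,\dots,\eta_k]|\le C\|\chi(Z_{j+m})\|_2\prod_i|\eta_i|_r.$$
*Moreover, all derivatives of $\Phi$ in $z$ of order at most two are $\lesssim r^{-C}\|\chi(Z_{j+m})\|_2$.*

*Proof.* Given the path $X$, the vector $L_{j+m}$ is Gaussian with covariance $\mathsf C=\epsilon^2\sum_kX_k\Gamma X_k^\top$. This is the Gram matrix of the $N$ particle paths. Hence $(\mathsf C^{-1})_{nn}^{-1/2}$ is the distance from path $n$ to the span of the others.

Take $M$ tent functions with disjoint supports and increments at Gaussian times. As in Lemma 1, path $n$ has independent Gaussian components of size at least $c_Mr^2$ along these $M$ orthogonal directions. A subspace of their span of dimension $M-N+1$ is orthogonal to the other paths. Thus $r^4\|\mathsf C^{-1}\|$ has bounded moments of any prescribed order, once $M$ and $m_0$ are large.

Let $\bar X$ be the time average of $X_k$. Since $\mathsf C\succeq r^2\bar X\Gamma\bar X^\top$,
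$$|\mathsf C^{-1/2}(xs+w)|\le C|s|/r+\|\mathsf C^{-1}\|^{1/2}(|x-\bar X||s|+|w|).$$
By (2), this is at most $C(|s|/r+|w|/r^2)$ in $L^6$. Differentiating the conditional Gaussian density and applying the Cauchy–Schwarz inequality gives the first claim.

For derivatives in $x$, let $b_k$ go from $1$ to $0$ by equal increments at Gaussian times. The path started from $x+a$ has the law of $X_k+b_ka$ under a Gaussian change of measure. The endpoint no longer depends on $a$. At $a=0$, derivatives of the change of measure produce powers of $1/r$. Derivatives of the conditional density of $L_{j+m}$ produce powers of $\|\mathsf C^{-1}\|$ and $\max K_k$. This gives the second claim. ∎

We use this lemma through a telescoping identity. Let $m_{-1}=0$ and $m_i=2^im_0$ for $0\le i\le I$. For any function $v$,
$$v(j,z)=\sum_{i=-1}^I\mathbb E^G_{j,z}\chi_i(Z_{j+m_i}),\tag7$$
where $\chi_I=v(j+m_I,\cdot)$ and, for $i<I$,
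$$\chi_i(z')=v(j+m_i,z')-\mathbb E^G_{j+m_i,z'}v(j+m_{i+1},Z_{j+m_{i+1}}).$$
Call $v_0$ *harmonic* if $v_0(k,z')=\mathbb E^G_{k,z'}v_0(k+1,Z_{k+1})$ whenever $\rho(z')>0$. If $v=v_0\mathbf 1_{\{\rho>0\}}$ with $v_0$ harmonic, optional stopping gives
$$\|\chi_i(Z_{j+m_i})\|_2\le2\|v^*\|_4\,\mathbb P(\tau\le j+m_{i+1})^{1/4},\qquad i<I.\tag8$$
Here $v^*$ is the maximum of $|v_0(k,Z_k)|$ over the times $k\le j+m_I$ with $\max(\rho_{k-1},\rho_k)>0$.

For $a\in\{1,\dots,N\}^N$ let $p_a(l)=\prod_nW_{a_n}(l)$ and $x^a=(x^{a_1},\dots,x^{a_N})$. Define
$$F(j,x,l)=\sum_ap_a(l)U(j,x^a,0),\qquad u=U-F.$$
By the Markov property $u=0$ on $\{\rho\le0\}$. On $\{\rho>0\}$,
$$u(j,z)=\mathbb E^G_{j,z}u(j+1,Z_{j+1})+\epsilon^2\mathsf g(j,z),\tag9$$
where, for all $z$, $\epsilon^2\mathsf g(j,z)=\mathbb E^G_{j,z}[\epsilon^2\tilde x_{j+1}+F(j+1,Z_{j+1})]-F(j,z)$.

**Lemma 9.** *(a) $\mathsf g$ and its first three derivatives in $l$ are $\lesssim1$.*

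*(b) $|u(j,z)|\lesssim(\rho^++\epsilon|\sigma|)/|\sigma|^2$.*

*(c) $|u(j,x,l+w)-u(j,x,l)|\lesssim|\sigma|^{-C}(|w|^{1/2+\kappa}+\epsilon)$.*

*Proof.* (a) Take $I$ maximal with $\epsilon^2m_I\le1$. The function $\epsilon^2\mathbb E^G_{k,z}\sum_{k<s\le j+m_I}\tilde x_s$ is smooth in $z$, with derivatives $\lesssim1$. Subtracting it from $U$ leaves a harmonic function.

On $\{\rho\ge\rho(0)/2\}$, an exit within duration $r^2$ has probability $\lesssim r^p$ for every $p$, by (3) applied over the longer duration $r$. So (7), (8) and Lemma 8 show that, on this set, $U(j,\cdot)$ is the sum of a function with two derivatives $\lesssim1$ and a remainder $|\chi_{-1}|\lesssim\epsilon^2$.

Taylor's formula, applied also to $U(j,x,0)=\mathbb E^G[\epsilon^2\tilde x_{j+1}+U(j+1,Z_{j+1})]$, now gives
$$|U(j,x,0)-U(j+1,x,0)|+|\mathbb E^GU(j+1,X_{j+1}^a,0)-U(j+1,x^a,0)|\lesssim\epsilon^2.$$
Also $\mathbb E^G[p_a(l+\eta)\mid X_{j+1}]-p_a(l)$ is $O(\epsilon^2K_{j+1}^2)$, as are its derivatives in $l$. Inserting these bounds in the definition of $\mathsf g$ proves (a).

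(b) If the hypotheses of Lemma 7 fail, the bound follows from $|u|\lesssim1$. Otherwise stop (9) at $\varsigma$ and apply that lemma. We have $K_\varsigma\le K+2$ unless the last move exceeds one, and such moves contribute $\lesssim\epsilon^2\mathbb E(\varsigma-j)$.

(c) We may assume $|w|\le c|\sigma|/K$. Run the two chains with the same noise, so that their log-weights always differ by $w$, and stop when either exits. The sums of $\epsilon^2\mathsf g$ differ by $\lesssim|w|$ in mean. At the stopping time one chain has $u=0$. If the other has not exited, it is at a state with $0<\rho\le C|w|$. By (b), there
$$|u|\le C(K^*)^C\min\{1,\ |w|/\mathsf d^2+\epsilon/\mathsf d\}.$$
Sum over dyadic values of $\mathsf d\vee\epsilon$, using the second bound of Lemma 6. ∎

The next lemma says that $u$ is close to a multiple of $\rho^+$ near the boundary. This is what removes the logarithm.

**Lemma 10.** *Let $\delta=|\sigma|$ and $\rho=\lambda\delta$ at $(j,z)$, where $\epsilon\le\lambda\le\min(1,\delta)$. Put $\mu=\max(\lambda,\epsilon/\lambda)$. There are a constant $\gamma>0$ and a number $a$ with $|a|\lesssim\delta^{-C}$ such that, for every process from $(j,z)$ that satisfies (2) and has the same moves $X$, over a duration $\lambda^2$,*
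$$\|\max|u(k,Z_k)|\|_8\lesssim\lambda/\delta,\qquad\|\max|u(k,Z_k)-a\rho_k^+|\|_4\lesssim\delta^{-C}\lambda\mu^\gamma.$$

*Proof.* Lemma 9(b) and the bound $|u|\lesssim1$ give, at every state $z'$,
$$|u(k,z')|\le CK(z')^C\big\{(\rho(z')^++\epsilon\delta)/\delta^2+|\sigma(z')-\sigma|/\delta\big\}.\tag{10}$$
With (3), this proves the first bound.

In the rest of the proof, $O(\cdot)$ hides factors $CK^C\delta^{-C}$. Let $R=\mu^{-\kappa}$, $\Lambda=\lambda R\le1$ and $J=j+\lceil\Lambda^2/\epsilon^2\rceil$. If $R<2$, take $a=0$. Otherwise consider $(k,z')$ with $z'=(x',l+xs+w)$ and
$$0\le\epsilon^2(k-j)\le\lambda^2,\qquad|x'-x|,\,|s|\le\lambda R^{1/4},\qquad|w|\le\lambda^2R^{1/4}.\tag{11}$$
Run the Gaussian chain from $(k,z')$, with $S$ started at $s$. Interpolate $S$ by a Brownian motion with covariance $\Gamma$, which is independent of $X$. By (9),
$$u(k,z')=\mathbb E^G[u(J,Z_J);\tau>J]+O(\Lambda^2).$$

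We make two replacements. First, $L_J=l+xS_J+O(\Lambda^2)$ in $L^2$, and $|\sigma_J|<\delta/2$ has probability $O(\Lambda^4)$. By Lemma 9(c), replacing $u(J,Z_J)$ by
$$\varphi(X_J,S_J):=u(J,X_J,l+xS_J)$$
costs $O(\Lambda^{1+2\kappa}+\epsilon)$.

Second, replace $\{\tau>J\}$ by the event that the Brownian motion $\rho+\sigma\cdot S$ stays positive. Its minimum differs from $\min_i\rho_i$ by $O(\Lambda^2+\sqrt{\epsilon\Lambda})=O(\Lambda\mu^{1/2})$ in $L^1$, and has density $O(1/\Lambda)$. The two events therefore differ with probability $O(\mu^{1/4})$. By (10), $\|\varphi(X_J,S_J)\|_2=O(\Lambda)$, so the cost is $O(\Lambda\mu^{1/8})$.

Let $\tilde\varphi$ be the odd extension of $\varphi$ from the half-space $\{\rho+\sigma\cdot s>0\}$, under the reflection along $\Gamma\sigma$. By the reflection principle, the resulting expectation is zero outside this half-space, and inside it equals
$$\Psi(k,x',s)=\mathbb E\,\tilde\varphi(X_J,S_J).$$
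The increments of $(X,S)$ contain an independent Gaussian term of size $\Lambda$. So by (10) the derivatives of $\Psi$ in $(x',s)$ of order $i\le2$ are, everywhere,
$$O\big(\Lambda^{-i}(\Lambda+|s|+|x'-x|)(1+|x'-x|)^C\big).$$
Since $\nabla_s\Psi(j,x,0)=\mathbb E\nabla_s\Psi(k,X_k,S_k)$, it follows that $\nabla_s\Psi(k,x',s)=\nabla_s\Psi(j,x,0)+O(R^{-3/4})$ whenever $|x'-x|,|s|\le C\lambda R^{1/4}$. As $\Psi$ vanishes on the hyperplane,
$$\Psi(k,x',s)=a(\rho+\sigma\cdot s)+O(\lambda R^{-1/2}),\qquad a=\sigma\cdot\nabla_s\Psi(j,x,0)/\delta^2.$$
Also $\rho+\sigma\cdot s=\rho(z')+O(\Lambda^2)$. Collecting the errors, on the set (11),
$$|u(k,z')-a\rho(z')^+|=O\big(\lambda\{\mu^{\kappa(1-2\kappa)}+\mu+\mu^{1/8-\kappa}+\mu^{\kappa/2}\}\big).$$
By (2), the process in the statement leaves (11) with probability $O(R^{-4})$. On that event the first bound and (3) give a contribution $O(\lambda R^{-1/2})$ in $L^4$. So $\gamma=\kappa/2$ works. ∎

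#### A.4.3 Proof of Proposition 1

For a function $v$, let
$$e_v(j,z)=\mathbb E_{j,z}v(j+1,Z_{j+1})-\mathbb E^G_{j,z}v(j+1,Z_{j+1}).$$
The two steps differ only in the law of $\eta$. If $v$ has three derivatives in $l$ that are $\lesssim1$, then $|e_v|\lesssim\epsilon^3$ by (1). This applies to $F$ and $\tilde x$. By telescoping and Lemma 2, it is therefore enough to prove that
$$\mathbb E\sum_{k<\tau}|e_u(k,Z_k)|\lesssim\epsilon.$$

*Step 1: one step.* At a state $(j,z)$ with $\rho>0$, let $\lambda=\min(\rho/|\sigma|,\sqrt\rho)$. We claim that, if $\lambda\ge C\epsilon$, then for every $a\in\mathbb R$
$$|e_u(j,z)|\lesssim\Big(\frac\epsilon\lambda\Big)^3\Big\{\sup\big\|\max|u(k,Z_k)-a\rho_k^+|\big\|_4+(1+|a|)\lambda^2+|a|\sqrt{\epsilon\lambda}\Big\}.\tag{12}$$
The maximum is over a duration $\lambda^2$. The supremum is over the chains from $(j,z)$ whose first increment of $l$ is $\vartheta\eta$, with $\vartheta\in[0,1]$ and $\eta$ taken from either system, and whose later steps are Gaussian. All these chains satisfy (2).

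Take $I$ maximal with $\epsilon^2(1+m_I)\le\lambda^2$, and put $J=j+1+m_I$ and
$$w(k,z')=\mathbb E^G_{k,z'}\Big[a\rho_J+\epsilon^2\sum_{k\le i<J}\mathsf g(i,Z_i)\Big].$$
By Lemma 9(a), $|e_w|\lesssim(1+|a|)\epsilon^3$ and $|w-a\rho|\lesssim(1+|a|)\lambda^2$. By (9), $v_0=u-w$ is harmonic. At an exit, $\rho_k^-$ is at most the largest increment of $\rho_k$, whose $L^4$ norm is $\lesssim\sqrt{\epsilon\lambda}$. Hence $\|v^*\|_4\lesssim\mathsf b$, where $\mathsf b$ is the expression in braces in (12).

By (3), an exit within duration $r^2\le\lambda^2$ has probability $\lesssim(r/\lambda)^{16}$. Apply (7) at time $j+1$ to $v=v_0\mathbf 1_{\{\rho>0\}}$, and put $r_i=\epsilon\sqrt{m_i}$. The difference $v_0-v$ and the term $i=-1$ contribute $\lesssim(\epsilon/\lambda)^4\mathsf b$ to $e_{v_0}$.

For $i\ge0$, expand the $i$-th term to second order in $\eta$, with integral remainder, and use Lemma 8. By (1), the first-order terms of the two systems differ by a factor $\lesssim\epsilon^3/r_i^2$ and the second-order terms by a factor $\lesssim(\epsilon/r_i)(\epsilon^2/r_i^2)$. The remainders carry a factor $\lesssim(\epsilon/r_i)^3$. With (8), the $i$-th term contributes
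$$\lesssim(\epsilon/r_i)^3(r_i/\lambda)^4\,\mathsf b.$$
Summing over $i$ proves (12).

*Step 2: irregular states.* Call a state with $\rho>0$ *regular* if $C_1K^2(\rho+\epsilon|\sigma|)\le|\sigma|^2$. Here $C_1$ is so large that Lemma 7 applies and gives $\mathbb P(\rho_\varsigma>0)\le1/2$.

At an irregular state, either $\mathsf d\lesssim\epsilon$ or $\mathsf d\lesssim\lambda$. So (12) with $a=0$, together with $|u|\lesssim1$, gives $|e_u|\lesssim\min\{1,(\epsilon/\mathsf d)^3\}$. The cycle starts from $\mathsf d\ge\rho(0)^{1/2}$. By Lemmas 2 and 6, the irregular states contribute
$$\lesssim\epsilon+\sum_\delta(\epsilon/\delta)^3\epsilon^{-2}\delta^{3+2\kappa}\lesssim\epsilon,$$
where the sum is over dyadic $\delta\in[\epsilon,1]$.

*Step 3: regular states.* Sort the regular states into classes according to the dyadic sizes $K'$ of $K$, $\delta$ of $|\sigma|$, and $\lambda$ of $\max(\epsilon,\rho/|\sigma|)$. Let $\mu=\max(\lambda,\epsilon/\lambda)$. By (12) and Lemma 10, on such a class
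$$|e_u|\le CK'^C(\epsilon/\lambda)^3\lambda\min(\delta^{-1},\delta^{-C}\mu^\gamma)\le CK'^C(\epsilon/\lambda)^3\lambda\,\delta^{-1-\kappa}\mu^{\gamma'}$$
for some $\gamma'>0$. When $\lambda\le C\epsilon$, this follows directly from (10).

By Lemma 7, from a state in the class the expected number of visits to the class before $\varsigma$ is at most $C(\lambda/\epsilon)^2$, and the cycle ends at $\varsigma$ with probability at least $1/2$. By the strong Markov property, the expected total number of visits is at most $C(\lambda/\epsilon)^2$ times the probability of reaching the class. On the class $\mathsf d\le4\delta$. By Lemmas 2 and 6, that probability is $\lesssim K'^{-p}\min(1,\delta)^{1+2\kappa}$ for every $p$. The regular states thus contribute
$$\lesssim\epsilon\sum_{K'}K'^{C-p}\sum_\delta\delta^{-1-\kappa}\min(1,\delta)^{1+2\kappa}\sum_{\epsilon\le\lambda\le1}\max(\lambda,\epsilon/\lambda)^{\gamma'}\lesssim\epsilon.\qquad∎$$

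### A.5 Proof of Theorem 1

*Positive probability.* The moves have positive densities. So for any fixed $t$, with positive probability the algorithm survives up to time $t$ with all its particles in $B_{\delta_1}$. Lemma 4(a) then gives $\mathbb P(\mathcal A)>0$.

Let $\mathcal A_s\subseteq\mathcal A$ be the event that, in addition, from time $s$ on the particles stay in $B_{\delta_0}$ and no Student draw exceeds the truncation level. Then $\mathcal A_s\uparrow\mathcal A$ a.s. On $\mathcal A_s$, the algorithm coincides with the local system started from its state at time $s$, and there is no escape. Part 1 follows from Lemma 4(b).

*The rate.* Consider a local system on a block, given its state at time $t_0$. Put $\mathsf n=\epsilon^2(t_1-t_0)$, which tends to infinity. Let $T_0=t_0$, let $T_1<T_2<\cdots$ be the later collapse times, and let $\hat Z_k$ be the state after the resampling decision at time $T_k$. Define
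$$D_k=\epsilon^2\sum_{T_k<s\le T_{k+1}}\tilde x_s+U(T_{k+1},\hat Z_{k+1})-U(T_k,\hat Z_k).$$
By Lemma 2, $\mathbb E(|D_k|^4\mid\mathcal F_{T_k})\le CK(\hat Z_k)^C$. Resampling preserves the conditional mean of $U$. So Proposition 1 and Lemma 2 give $|\mathbb E(D_k\mid\mathcal F_{T_k})|\le C\epsilon K(\hat Z_k)^C$ for $k\ge1$.

Let $M=\sum_{k:T_k<t_1}\{D_k-\mathbb E(D_k\mid\mathcal F_{T_k})\}$. By telescoping and Lemma 4(d),
$$\mathbb E\Big|\epsilon\sum_{t_0<s\le t_1}\tilde\theta_s^N-M\Big|\lesssim1+\epsilon\mathsf n,\qquad\mathbb E|M|^2\lesssim\mathsf n.$$
Hence $\mathbb E|\sum_{t_0<s\le t_1}\tilde\theta_s^N|\lesssim t_0^{1/2}+t_0^{1-\alpha}$. Summing over the dyadic blocks below $t$ and using Lemma 4(b) proves part 2.

*The limit system.* Let $X^1,\dots,X^N$ and $S$ be independent Brownian motions, with covariances $\Sigma$ and $\Gamma$ respectively. Let
$$dL^n=X^n\cdot dS-\tfrac12X^{n\top}HX^n\,ds,$$
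and resample whenever $\rho$ reaches $0$.

The Student steps are negligible in the scaling limit, since their variance is bounded and their frequency tends to zero. By (1), the one-step means and covariances of the remaining chain converge locally uniformly to the coefficients of this well-posed diffusion, and its jumps vanish. The free chain therefore converges in law to the free diffusion (Stroock and Varadhan, 1979, Theorem 11.2.3).

By the hitting estimate in the proof of Lemma 6, the diffusion a.s. avoids $\{\mathsf d=0\}$. So $\sigma\ne0$ when $\rho$ first vanishes, and $\rho$ takes negative values immediately afterwards. The exit time is thus an a.s. continuous functional of the path. It follows that, if $t\to\infty$ and $y_t\to y$, the rescaled system started from a collapse at $h_t^{1/2}y_t$ converges cycle by cycle to the limit system started from $y$. By Lemma 4(d), resampling times do not accumulate in the limit.

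Let $(y_k)$ be the positions of the limit system at its collapses. The convergence just proved makes this a Feller chain. Lemma 3 passes to the limit and gives, for every $p$,
$$\frac1m\sum_{k<m}\mathbb E_y|y_k|^p\le C(1+|y|)^C.$$
So there is an invariant law $\mathsf m$, with all moments. The shift in the proof of Lemma 5 couples the limit systems started from any two points with positive probability. Their collapse sequences then agree up to a shift of the index. By the ergodic theorem, $\mathsf m$ is unique.

Put $U_\infty(y)=\int_0^\infty\mathbb E_y\tilde x_s\,ds$, which converges by Lemma 5. With $\mathsf T$ the duration until the next collapse, define
$$\mathsf v(y)=\operatorname{Var}_y\Big(\int_0^{\mathsf T}\tilde x_s\,ds+U_\infty(y_1)\Big),\qquad\mathsf t(y)=\mathbb E_y\mathsf T,\qquad V_N=\frac{\mathsf m(\mathsf v)}{\mathsf m(\mathsf t)}.\tag{13}$$
The function $G=\mathsf v-V_N\mathsf t$ is continuous with polynomial growth, and $\mathsf m(G)=0$. Every limit point of the empirical measures of a Feller chain is invariant. Therefore
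$$\mathbb E_y\Big|\frac1m\sum_{k<m}G(y_k)\Big|\to0\qquad(m\to\infty)\tag{14}$$
locally uniformly in $y$, and the left side is at most $C(1+|y|)^C$.

*The central limit theorem.* Return to the block, and let $y_k$ now be the collapse position at time $T_k$ divided by $h_{T_k}^{1/2}$. By the convergence above, with Lemma 5 providing domination,
$$\operatorname{Var}(D_k\mid\mathcal F_{T_k})-V_N\,\mathbb E\{\epsilon^2(T_{k+1}-T_k)\mid\mathcal F_{T_k}\}=(\epsilon^2/h_{T_k})\,G(y_k)+o(1).$$
This holds locally uniformly in $y_k$ as $\epsilon^2(t_1-T_k)\to\infty$, with a polynomial bound throughout. By Lemma 4(d), the errors add up to $o(\mathsf n)$ in $L^1$.

The factor $\epsilon^2/h_{T_k}$ lies in $[1,2]$ and changes by $o(1)$ between consecutive collapses. For fixed $m$ we may therefore replace $G(y_k)$ by $m^{-1}\sum_{i<m}G(y_{k+i})$ in the sum over $k$, at a cost $o(\mathsf n)$. Condition on $\mathcal F_{T_k}$, let $t_0\to\infty$ and then $m\to\infty$. By (14) and Lemma 4(d), the sum is $o(\mathsf n)$ in $L^1$. The conditional mean durations add up to $\mathsf n+O(\sqrt{\mathsf n})$ in $L^1$. Hence $\langle M\rangle/\mathsf n\to V_N$ in $L^1$.

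The fourth moments give Lindeberg's condition, so $M/\sqrt{\mathsf n}\Rightarrow\mathcal N_d(0,V_N)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If $\alpha>1/2$, then $1+\epsilon\mathsf n=o(\sqrt{\mathsf n})$, and so
$$(t_1-t_0)^{-1/2}\sum_{t_0<s\le t_1}\tilde\theta_s^N\Rightarrow\mathcal N_d(0,V_N),$$
uniformly over initial states with bounded $K$.

Apply this successively to the last $m$ dyadic blocks below $t$. The sums over these blocks are asymptotically independent of each other and of any event determined by a fixed time. Such events approximate $\mathcal A_s$, on which $K$ is tight. The earlier blocks contribute $O_{\mathbb P}(2^{-m/2}\sqrt t)$. Letting $m\to\infty$ and then $s\to\infty$ proves part 3.

*The lower bound on $V_N$.* Start the Gaussian system from a collapse at $0$ at time $t_0$, and let $n=t_1-t_0$. Then $n^{-1/2}\sum\tilde\theta_s^N=M/\sqrt{\mathsf n}$, and its covariance tends to $V_N$. Giving $\xi$ the mean $H\beta/\sqrt n$ moves the centre of the model to $\beta/\sqrt n$. By Lemma 5, the mean of this statistic then tends to $\beta$. The Hammersley–Chapman–Robbins inequality gives
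$$a^\top V_Na\ge\frac{(a\cdot\beta)^2}{\exp(\beta^\top H\Gamma^{-1}H\beta)-1}.$$
Let $\beta\to0$ along $H^{-1}\Gamma H^{-1}a$. ∎

### A.6 Proof of Theorem 2

In this proof constants do not depend on $N$, and "with high probability" refers to $s\to\infty$ followed by $N\to\infty$. Let $\phi_0(\theta)=\mathbb E\log(f_0/f_\theta)(Y_1)$. Choose $a>0$ with $\{\phi_0\le5a\}\subset B_{\delta_1/2}$, and put $\beta=a/20$ and $n=\lceil a^{-1}\log N\rceil$.

As $s\to\infty$, we may truncate the first $n+N^2$ moves at an arbitrarily small level. By the uniform strong law of large numbers, the data then satisfy, with high probability,
$$\Big|\sum_{k<i\le k'}\log\frac{f_{\theta_i}}{f_0}(Y_i)+(k'-k)\phi_0(\theta_{k'})\Big|\le\beta n$$
for all $k<k'\le n$ and all possible paths in $\Theta$. Condition on such data.

Let $\gamma_k^N$ be the unnormalized particle measure for the potentials $(f_\theta/f_0)(Y_i)$. Let $Q_k(\theta)\le e^{\beta n}$ be the expected product of the potentials from time $k+1$ to time $n$, along a path started at $\theta$. Then $\gamma_k^N(Q_k)$ is a martingale, with mean at least $ce^{-2\beta n}$.

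Since $\mathbb E\gamma_k^N(1)\le e^{\beta n}$, with high probability $\gamma_k^N(1)\le e^{2\beta n}$ for all $k\le n$. Stop the martingale when this fails. Before each move $\sum_iW_i^2\le1/(Nc_{\rm ESS})$, so the stopped martingale has variance at most $Cne^{6\beta n}/N$. By Chebyshev's inequality, $\gamma_n^N(1)\ge e^{-3\beta n}$ with high probability.

Also $\mathbb E\gamma_n^N(\phi_0>b)\le e^{(\beta-b)n}$ for every $b$. So with high probability, at time $n$ the *bad* particles, those with $\phi_0>5a$, have total weight at most $N^{-4}$. Moreover some *good* particle, with $\phi_0\le a$, has weight at least $1/(2N)$.

Now let the particles evolve without resampling. By the uniform strong law,
$$\sup_{k\ge0}\ \sup_{\phi_0(\theta)>5a,\ \phi_0(\theta')\le a}\Big\{3ak+\sum_{n<i\le n+k}\log\frac{f_\theta}{f_{\theta'}}(Y_i)\Big\}$$
is a.s. finite, and its law does not depend on $N$. With high probability, the log-ratio of the weight of any bad particle to that of the good one thus increases by at most $\log N-3ak$ in $k\le N^2$ steps.

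During the following $O(1/h_s)$ steps the particles move by $o(1)$. Each log-ratio then has drift at most $-3a$ and bounded conditional variance. By Kolmogorov's inequality on dyadic blocks, it regains $3aN^2$ with probability $O(N^{-2})$. By a union bound, the bad particles keep total weight at most $2N^{-2}$ with high probability.

The two largest weights then belong to particles near $\theta_\star$ for as long as no resampling occurs. By (4) and Lemma 1, a resampling occurs within $O_{\mathbb P}(1/h_s)$ steps, for fixed $N$. It selects a bad particle with probability at most $2/N$. Otherwise all particles lie in $B_{\delta_1}$, and Lemma 4(a) completes the proof. ∎

### A.7 Proof of Theorem 3

Let $E_t$ be the event that, after the resampling decision at time $t$, all particles of positive weight lie in $\Theta_1$. Put $b_t=\mathbb P(E_t)$, which is positive. Let $q_t=h_t^\nu$ at Student times and $q_t=e^{-c/h_t^2}$ otherwise. Each draw of the moves is accepted with probability at least $c$. So on $E_t$, a particle of positive weight crosses to $\Theta_0$ with probability at most $Cq_t$.

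We claim that $\mathbb P(E_{t+1}\mid\mathcal F_t)\ge cq_t$ at Student times, from any state. Condition on the new positions of all particles except the heaviest, whose weight is at least $1/N$. There is a unit vector $e$ with $e\cdot e_1\ge3/4$ such that none of these positions is within distance $c$ of $4e_1+e$. With probability at least $ch_t^\nu$, the heaviest particle lands in $\Theta_1$ so close to $4e_1+e$ that its value of $e\cdot\theta$ exceeds that of every other particle in $\Theta$ by a constant. With probability at least $c$, the observation is within distance one of $Me$, where $M$ is a large constant. The weight of this particle is then close enough to one to trigger a resampling. With probability at least $c$, it is the only parent. This proves the claim.

At Student times, therefore,
$$b_{t+1}\ge(1-Cq_t)b_t+cq_t(1-b_t),$$
so that $b_{t+1}\ge\min\{b_t,c/(c+C)\}$ for large $t$. At Gaussian times $b_{t+1}\ge(1-Cq_t)b_t$, and these $q_t$ are summable. Hence $b=\liminf b_t>0$. On $E_t$, in the absence of a crossing, $\tilde\theta_{t+1}^N\in\Theta_1$. This proves the first claim.

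Now let $\nu\ge1$ and fix $A>0$. Since $t_{p+1}-t_p\to\infty$, the interval $[t,t+A\sqrt t\,]$ contains $o(\sqrt t)$ Student times. The sum of the $q_s$ over this interval therefore tends to zero. With probability at least $b-o(1)$, we then have $e_1\cdot\tilde\theta_s^N\ge3$ for all $s\in(t,t+A\sqrt t\,]$, and so
$$\Big|\sum_{t<s\le t+A\sqrt t}\tilde\theta_s^N\Big|\ge2A\sqrt t.$$
If $\sqrt t\,\bar\theta_t^N$ were bounded in probability, the left side would be $O_{\mathbb P}(\sqrt t)$, with asymptotic bounds that do not depend on $A$. Since $b$ does not depend on $A$ either, taking $A$ large gives a contradiction. ∎
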